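\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\ind}{\textsf{INDEX}}
\newcommand{\disj}{\textsf{DISJ}}

\title{A Short Proof of the Zero-One Laws for Functions of\\ One Variable on Frequency Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For which functions $g$ can $\sum_i g(|v_i|)$ be approximated in sub-polynomial space, when $v$ is the frequency vector of a turnstile stream? Braverman, Chestnut, Woodruff, and Yang answered this for every $g$ that is not nearly periodic, with one zero-one law for a single pass and another for two passes. We give a simpler proof of both laws at full strength. Their algorithms combine the Recursive Sketch with CountSketch and, in one pass, with an $F_2$ estimate and a pruning rule. We replace all of this by one unbiased estimator. In one pass it is a fixed linear combination of the values of $g$ on $2\log_2 n+1$ counters, and its analysis needs only a fourth moment and Markov's inequality. The only theorems we quote are the standard communication lower bounds for indexing and set disjointness.
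\end{abstract}

\section{Introduction}

Since the work of Alon, Matias, and Szegedy~\cite{AMS} on frequency moments, a basic question about data streams has been which sums $\sum_i g(|v_i|)$ can be approximated with little memory. Braverman and Ostrovsky~\cite{BO10} treated increasing $g$, and Braverman and Chestnut~\cite{BC} treated decreasing $g$. Braverman, Chestnut, Woodruff, and Yang~\cite{BCWY} removed monotonicity. They showed that, outside an exceptional class, three conditions on $g$ decide the question for one pass, and two of the three decide it for two passes. This paper gives a short proof of their result.

The algorithms of~\cite{BCWY} are built in layers. The Recursive Sketch~\cite{BO13}, a descendant of the method of Indyk and Woodruff~\cite{IW}, reduces the sum to listing and weighing the heavy hitters for $g$. These are related to heavy hitters for $F_2$ and found with CountSketch~\cite{CCF}. In one pass, unreliable candidates must also be pruned using an estimate of $F_2$, and a delicate argument is needed to show that no heavy hitter is lost. Our one pass algorithm never identifies a coordinate. It applies $g$ directly to random signed sums of frequencies, and cancels the bias caused by collisions with a telescoping sum.

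Several earlier ideas go into this. The closest is the Recursive Sketch itself, which also halves the domain repeatedly and adds a correction at each level, although its corrections come from lists of heavy hitters. Estimating a sum over a tree from one random path is due to Knuth~\cite{Knuth}. Removing bias by telescoping is the multilevel Monte Carlo method~\cite{Giles}, in which comparing a sample with its two halves is a familiar device~\cite{BG}. Woodruff, Xie, and Zhou~\cite{WXZ} recently used telescoping over accuracies to estimate $L_p$ norms. Wang~\cite{Wang} and Pettie and Wang~\cite{PW} also avoid heavy hitters by keeping random sums at geometrically spaced rates. Their estimators rely on a harmonic representation of $g$, and~\cite{Wang} leaves open whether that approach reaches all the functions covered by~\cite{BCWY}. We have not seen the estimator below in the literature. In the lower bounds, the hard streams are those of~\cite{BCWY} and only the arrangement is ours.

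\subsection{Applications}

The one pass law is used as a black box, for instance in adversarially robust streaming~\cite{GLWYZ}, so it is useful to have an elementary algorithm behind it. Our counters do not depend on $g$; only the number of repetitions does. One sketch can therefore serve many functions, as the likelihood application in~\cite{BCWY} requires.

\subsection{Problem Definition}

A \emph{turnstile stream} is a sequence of updates $(i,\delta)\in[n]\times\Z$. Each adds $\delta$ to coordinate $i$ of a vector $v$ that starts at zero and stays in $[-M,M]^n$. The stream is \emph{insertion-only} if every $\delta$ is $1$. Let $\G$ be the class of functions $g:\Z_{\ge0}\to\mathbb R$ with $g(0)=0$, $g(1)=1$, and $g(x)>0$ for $x>0$, and put $g(-x)=g(x)$. An algorithm solves \emph{$(g,\epsilon)$-SUM} if, on every stream, with probability at least $2/3$ its output is within $\epsilon G$ of
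\[G=\sum_{i=1}^n g(v_i).\]

\subsection{Organization}

Section~\ref{sec:results} states the two laws, and Section~\ref{sec:prelim} contains the definitions and the two quoted theorems. The proof is in Section~\ref{sec:proof}. Section~\ref{sec:np} applies the same estimator to some functions outside the scope of the laws.

\section{Our Results}\label{sec:results}

Informally, and ignoring sub-polynomial factors, $g$ is \emph{slow-dropping} if it never decreases and \emph{slow-jumping} if it grows at most quadratically. It is \emph{predictable} if a small shift $y$ can noticeably change $g(x)$ only when $g(y)$ is comparable to $g(x)$. The \emph{normal} functions are those outside the exceptional class.

\subsection*{Zero-One Laws for Normal Functions}

We prove the two main theorems of~\cite{BCWY}.

\begin{theorem}[1-pass Zero-One Law]\label{thm:one}
For $g\in\G$ the following are equivalent:
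\begin{enumerate}
\item[(a)] $g$ is $\bbS$-normal and 1-pass tractable;
\item[(b)] $g$ is slow-dropping, slow-jumping, and predictable.
\end{enumerate}
\end{theorem}

\begin{theorem}[2-pass Zero-One Law]\label{thm:two}
For $g\in\G$ the following are equivalent:
\begin{enumerate}
\item[(a)] $g$ is $\bbP$-normal and 2-pass tractable;
\item[(b)] $g$ is slow-dropping and slow-jumping.
\end{enumerate}
\end{theorem}

As in~\cite{BCWY}, the algorithms handle turnstile streams, the lower bounds need only insertion-only streams, and Theorem~\ref{thm:two} remains true for any sub-polynomial number $p\ge2$ of passes. The algorithms store all of their random bits. We do not try to optimize the sub-polynomial factors.

\section{Preliminaries}\label{sec:prelim}

The notions in this section come from~\cite{BCWY}. A positive function $h$ on the positive integers is \emph{sub-polynomial} if $\log h(x)/\log x\to0$. This class is closed under sums, products, reciprocals, running maxima and minima, and substituting $\lceil\beta x^\alpha\rceil$ for $x$, where $\alpha,\beta>0$.

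\begin{definition}
A function $g$ is \emph{$p$-pass tractable} if for each sub-polynomial $\epsilon$ there are a sub-polynomial $s$ and a $p$-pass algorithm that solves $(g,\epsilon(nM))$-SUM with $s(nM)$ bits.
\end{definition}

The convention $M\le\mathrm{poly}(n)$ of~\cite{BCWY} plays no role here: our algorithms work for all $M$, and our lower bounds have $M\le2n$. As in that paper, an oracle supplies $g(x)$ in a number of bits sub-polynomial in $x$. Our outputs are weighted sums of sub-polynomially many such values, so we count only the memory for the sketch.

\begin{definition}
Let $g\in\G$, and let $x,y$ range over positive integers. We call $g$
\begin{itemize}
\item \emph{slow-dropping} if, for each $\alpha>0$, all large $y$ and all $x<y$ satisfy $g(x)\le y^\alpha g(y)$;
\item \emph{slow-jumping} if, for each $\alpha>0$, all large $y$ and all $x<y$ satisfy $g(y)\le y^\alpha(y/x)^2g(x)$;
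\item \emph{predictable} if, for each $\gamma\in(0,1)$ and sub-polynomial $\epsilon$, all large $x$ and all $y<x^{1-\gamma}$ satisfy
\[|g(x+y)-g(x)|\le\epsilon(x)g(x)\qquad\text{or}\qquad g(x)\le x^\gamma g(y).\]
\end{itemize}
\end{definition}

In~\cite{BCWY} the slow-jumping factor is written $\lfloor y/x\rfloor^{2+\alpha}x^\alpha$. This is within a factor $2^{2+\alpha}$ of $y^\alpha(y/x)^2$, and $\alpha$ is arbitrary, so the two definitions agree.

Let $H=H(N)\ge1$ be the least number such that
\begin{equation}\label{eq:H}
g(y)\le H\max\{1,y^2/x^2\}\,g(x)\qquad\text{for all integers }|x|,|y|\le N,\ x\ne0.
\end{equation}
If $g$ is slow-dropping and slow-jumping, then $H$ is sub-polynomial. Indeed, for each $\alpha>0$, all but finitely many pairs $(x,y)$ satisfy the inequality with $\max\{|x|,|y|\}^\alpha$ in place of $H$.

\begin{definition}\label{def:np}
An \emph{$\alpha$-drop} is a pair of positive integers $x<y$ with $g(x)\ge y^\alpha g(y)$. For a class of functions $\mathcal S$, we call $g$ \emph{$\mathcal S$-nearly periodic} if
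\begin{enumerate}
\item[(1)] for some $\alpha>0$ there are infinitely many $\alpha$-drops, and
\item[(2)] for each $\alpha>0$ and $h\in\mathcal S$, every $\alpha$-drop with $y$ large enough satisfies
\[|g(x+y)-g(x)|\le h(y)\min\{g(x),g(x+y)\}.\]
\end{enumerate}
Otherwise $g$ is \emph{$\mathcal S$-normal}.
\end{definition}

Condition (1) says exactly that $g$ is not slow-dropping. Thus slow-dropping functions are normal, and a normal function satisfying condition (2) is slow-dropping. The class $\bbS$ consists of the non-increasing sub-polynomial functions, and $\bbP$ of the strictly increasing polynomial functions. About $\bbP$ we use only that its members eventually exceed every sub-polynomial function, so fractional powers may be included.

\subsection{Communication Complexity}

In $\ind(k)$, Alice has $A\subseteq[k]$ and Bob has $i\in[k]$. After one message from Alice, Bob must say whether $i\in A$. In $\disj(k,t)$, each of $t$ players has a subset of $[k]$, and they write on a shared blackboard for any number of rounds. Either the sets are pairwise disjoint, or one element lies in all of them and they are otherwise pairwise disjoint. The players must say which.

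\begin{theorem}\label{thm:cc}
There is an absolute constant $c>0$ such that randomized protocols with error at most $1/3$ need at least $ck$ bits for $\ind(k)$~\cite{KNR}, and at least $ck/t$ bits for $\disj(k,t)$ when $k\ge t\ge2$~\cite{Gro,Jay}.
\end{theorem}

\section{Zero-One Laws for Normal Functions}\label{sec:proof}

After an overview we analyze the estimator and derive the two pass and one pass algorithms from it. The lower bounds follow, and Section~\ref{sec:final} assembles the theorems.

\subsection{Our Techniques}

Give coordinate $i$ the weight $w_i=g(v_i)$. For $A\subseteq[n]$ let
\[W(A)=\sum_{i\in A}w_i\qquad\text{and, if $A\ne\emptyset$,}\qquad R(A)=W(A)-\max_{i\in A}w_i.\]
Suppose we have a crude guess $\phi(A)$ for $W(A)$ that is exact on singletons. Bisect $[n]$ repeatedly to form a binary tree. Then $G$ equals $\phi([n])$ plus the sum, over all internal nodes, of the corrections
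\[\phi(\text{left half})+\phi(\text{right half})-\phi(\text{whole}).\]
We sample one correction at each depth $\ell$ and multiply it by $2^\ell$.

This scaling multiplies second moments by $4^\ell$. However, a reasonable guess errs only when \emph{two} coordinates of substantial weight land in the same set, and a given pair lands in a random set of depth $\ell$ with probability at most $4^{-\ell}$. The two factors cancel, so heavy coordinates need no special treatment.

With one pass, the guess is $g$ applied to a random signed sum of the frequencies in $A$. With two passes, it is the weight of one coordinate selected by such sums. For the lower bounds, we turn each communication problem into inequalities that every tractable function obeys, and read off the three conditions from them.

\subsection{The Path Estimator}

Pad $v$ with zeros so that $n=2^L$ with $L\ge1$, and let $N=nM$. Identify $[n]$ with the field $\F_n$, writing its elements as bit strings $i=i_1\cdots i_L$. Let $\pi(i)=\lambda i+\mu$, with $\lambda\in\F_n\setminus\{0\}$ and $\mu\in\F_n$ uniform and independent. Let $A_\ell$ be the set of $i$ for which $\pi(i)$ begins with $\ell$ zeros, and let $B_\ell=A_{\ell-1}\setminus A_\ell$.

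Then $A_0=[n]$, and $A_L$ is a uniformly random singleton. Flipping bit $\ell$ of $\mu$ exchanges $A_\ell$ and $B_\ell$, so these two sets have the same distribution. For $i\ne j$ the pair $(\pi(i),\pi(j))$ is uniform among pairs of distinct elements, whence
\begin{equation}\label{eq:pair}
\Pr(i\in A_\ell)=2^{-\ell},\qquad\Pr(i,j\in A_\ell)\le4^{-\ell}.
\end{equation}
For a real function $\phi$ on the nonempty subsets of $[n]$, define
\begin{equation}\label{eq:Z}
Z(\phi)=\phi(A_0)+\sum_{\ell=1}^L2^{\ell-1}\bigl(\phi(A_\ell)+\phi(B_\ell)-\phi(A_{\ell-1})\bigr).
\end{equation}
We write $\|X\|_2=(\E X^2)^{1/2}$.

\begin{definition}
A random function $\phi$, independent of $\pi$, is an \emph{$(\eta,K)$-guess} if $\phi(\{i\})=w_i$ for all $i$, and for each fixed nonempty $A$ there is a random variable $X(A)\ge0$ with
\[|\phi(A)-W(A)|\le\eta W(A)+X(A),\qquad\E X(A)^2\le K\,W(A)R(A).\]
\end{definition}

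\begin{lemma}\label{lem:path}
Let $\eta,K>0$ and let $\phi$ be an $(\eta,K)$-guess. Then $\E Z(\phi)=G$, and the average $\bar Z$ of $k=\lceil K/\eta^2\rceil$ independent copies of $Z(\phi)$ is within $36L\eta G$ of $G$ with probability at least $2/3$.
\end{lemma}

\begin{proof}
Let $m_\ell=2^\ell\,\E\phi(A_\ell)$. The $\ell$th summand of~\eqref{eq:Z} has mean $m_\ell-m_{\ell-1}$, so $\E Z(\phi)=m_L=G$.

Write $\phi=W+\psi_1+\psi_2$ with $|\psi_1|\le\eta W$ and $|\psi_2|\le X$. Since $W$ is additive, $Z(W)=G$. Hence $Z(\phi)-G=U+V$, where $U=Z(\psi_1)$ and $V=Z(\psi_2)$. For every nonempty $A$,
\[W(A)R(A)\le\sum_{i\in A}w_i\bigl(W(A)-w_i\bigr)=\sum_{i,j\in A,\ i\ne j}w_iw_j.\]
Conditioning on $\pi$ and then using~\eqref{eq:pair}, we get
\[\E|\psi_1(A_\ell)|\le2^{-\ell}\eta G,\qquad\E\psi_2(A_\ell)^2\le4^{-\ell}KG^2,\]
and likewise for $B_\ell$. Formula~\eqref{eq:Z} has $3L+1\le4L$ terms, and a set of depth $\ell$ always carries a coefficient of absolute value at most $2^\ell$. By the triangle inequality, $\E|U|\le4L\eta G$ and $\|V\|_2\le4L\sqrt K\,G$.

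Let $\bar U$ and $\bar V$ be the averages over the $k$ copies. Since $\E U+\E V=0$,
\[\E|\bar Z-G|\le\E|\bar U-\E U|+\E|\bar V-\E V|\le2\,\E|U|+\|V\|_2/\sqrt k\le12L\eta G.\]
Markov's inequality finishes the proof.
\end{proof}

Both of our guesses use the counters of~\cite{AMS}. Let $\sigma_i\in\{-1,1\}$, for $i\in[n]$, be uniform 4-wise independent signs, independent of $\pi$. They can be generated from a random polynomial of degree at most three over $\F_n$, using $4L$ bits. Put $S(A)=\sum_{i\in A}\sigma_iv_i$, and note that $|S(A)|\le N$.

\begin{lemma}\label{lem:signs}
For every $A\subseteq[n]$ we have $\|g(S(A))\|_2\le2H^2W(A)$.
\end{lemma}

\begin{proof}
We may assume that $v$ does not vanish on $A$. Let $x=\max_{i\in A}|v_i|$ and $Q=\sum_{i\in A}v_i^2$, so $g(x)\le W(A)$. By~\eqref{eq:H}, $g(x)v_i^2/x^2\le Hw_i$ for each $i\in A$, and summing gives $g(x)Q/x^2\le HW(A)$. Expanding the fourth power gives $\E S(A)^4\le3Q^2$. Using~\eqref{eq:H} once more,
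\[\E g(S(A))^2\le H^2g(x)^2\bigl(1+3Q^2/x^4\bigr)\le4H^4W(A)^2.\qedhere\]
\end{proof}

\subsection{Two Pass Algorithm}

Algorithm~\ref{alg:two} tries to read off the name of the heaviest coordinate of $A$ one bit at a time, a standard device from group testing~\cite{CM}. It then counts that coordinate exactly. We set $i_0=0$ for every $i$.

\begin{algorithm}[ht]
\caption{The two pass guess $\phi_2(A)$.}\label{alg:two}
\begin{algorithmic}[1]
\State \textbf{First pass:} compute $S_b(A)=\sum_{i\in A}(-1)^{i_b}\sigma_iv_i$ for $b=0,1,\dots,L$.
\State Let $j=j_1\cdots j_L$, where $j_b=0$ if $S_0(A)S_b(A)>0$ and $j_b=1$ otherwise.
\State \textbf{Second pass:} compute $v_j$.
\State \Return $g(v_j)$ if $j\in A$, and $0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:two}
For every $\eta\ge0$, the function $\phi_2$ is an $(\eta,8LH^3)$-guess.
\end{lemma}

\begin{proof}
Let $a\in A$ have maximum weight, and put $A'=A\setminus\{a\}$ and $R=R(A)=W(A')$. Always $0\le\phi_2(A)\le w_a$, so we may assume $w_a>0$. If $|S_b(A')|<|v_a|$ for every $b$, then each $S_b(A)$ has the sign of $(-1)^{a_b}\sigma_av_a$, and $j=a$. In particular, $\phi_2$ is exact on singletons.

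If $|S_b(A')|\ge|v_a|$, then $g(S_b(A'))\ge w_a/H$ by~\eqref{eq:H}. The signs $(-1)^{i_b}\sigma_i$ are again uniform and 4-wise independent, so by Lemma~\ref{lem:signs} and Markov's inequality this has probability at most $2H^3R/w_a$. Thus $\Pr(j\ne a)\le4LH^3R/w_a$. The error $X(A)=W(A)-\phi_2(A)=R+(w_a-\phi_2(A))$ therefore satisfies
\[\E X(A)^2\le2R^2+2w_a^2\Pr(j\ne a)\le8LH^3(R+w_a)R=8LH^3\,W(A)R(A).\qedhere\]
\end{proof}

\subsection{One Pass Algorithm}

The one pass guess is simply
\[\phi_1(A)=g(S(A)).\]
Fix a sub-polynomial $\eta=\eta(N)\le1$. Let $C=C(N)$ be the least number $C\ge1$ such that
\begin{equation}\label{eq:C}
|g(x+y)-g(x)|\le\eta\,g(x)+C\,g(y)
\end{equation}
for all integers $|x|,|y|\le N$. It is finite because $g(y)>0$ for $y\ne0$.

\begin{lemma}\label{lem:one}
The function $\phi_1$ is an $(\eta,9C^2H^4)$-guess.
\end{lemma}

\begin{proof}
It is exact on singletons because $g$ is even. Let $a\in A$ have maximum weight and put $A'=A\setminus\{a\}$. Taking $x=\sigma_av_a$ and $y=S(A')$ in~\eqref{eq:C} gives
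\[|\phi_1(A)-W(A)|\le\eta w_a+X(A),\qquad\text{where }X(A)=Cg(S(A'))+R(A).\]
By Lemma~\ref{lem:signs}, $\|X(A)\|_2\le3CH^2R(A)$. Both $w_a$ and $R(A)$ are at most $W(A)$.
\end{proof}

Predictability is needed only to bound $C$.

\begin{lemma}\label{lem:C}
If $g$ is slow-dropping, slow-jumping, and predictable, then $C$ is sub-polynomial.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$ and put $H'=H(2N)$. As $\gamma$ is arbitrary, it suffices to prove~\eqref{eq:C} for large $N$ with $4H'N^{2\gamma}$ in place of $C$. Assume $d=|y|\ge1$, and let $u\le u'$ be the numbers $|x|$ and $|x+y|$ in increasing order. Then $u\le N$ and $u'\le u+d$, and the left side of~\eqref{eq:C} is $|g(u')-g(u)|$.

If $u\le N^\gamma d$, then $u'\le2N^\gamma d$. By~\eqref{eq:H}, both $g(u)$ and $g(u')$ are at most $4H'N^{2\gamma}g(d)$, and we are done.

Otherwise $u>N^\gamma d$. Then $x$ and $x+y$ have the same sign, so $u'=u+d\le2u$. Also $u>N^\gamma$ and $d<u^{1-\gamma}$. The function $\epsilon(z)=\frac12\min_{m\le z^{1/\gamma}}\eta(m)$ is sub-polynomial and does not depend on $N$, and $\epsilon(u)\le\eta(N)/2$. For large $N$, predictability at $u$ thus gives
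\[g(u)\le N^\gamma g(d)\qquad\text{or}\qquad|g(u')-g(u)|\le\tfrac12\eta\,g(u).\]
In the first case, $g(u)$ and $g(u')$ are at most $4H'N^\gamma g(d)$ by~\eqref{eq:H}. In the second case $g(u')\ge g(u)/2$, so $|g(u')-g(u)|\le\eta\min\{g(u),g(u')\}\le\eta\,g(x)$.
\end{proof}

\subsection{One Pass Lower Bounds}

For positive arguments, tractability forces the very inequality that the algorithm uses.

\begin{lemma}\label{lem:index}
Let $g\in\G$ be 1-pass tractable and let $\eta\le1$ be sub-polynomial. There is a sub-polynomial $C_1$ such that, for all large $N$ and $1\le x,y\le N$,
\[|g(x+y)-g(x)|\le\eta(N)g(x)+C_1(N)g(y).\]
\end{lemma}

\begin{proof}
Take an algorithm for $n=N$ and $M=2N$ with accuracy $\eta/3$ and sub-polynomial space $s$. Let $k=\lceil(s+\log_2N+2)/c\rceil$ and $C_1=k+1$. For large $N$ we have $k\le N$. Suppose $x,y$ violate the inequality.

Given an instance $(A,i)$ of $\ind(k)$, Alice inserts $y$ copies of each element of $A$. She sends the memory and $|A|$, which takes fewer than $ck$ bits. Bob inserts $x$ copies of $i$. The sum is $P=|A|g(y)+g(x)$ if $i\notin A$, and $P+\Delta$ if $i\in A$, where $\Delta=g(x+y)-g(x)-g(y)$. By assumption,
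\[|\Delta|>\eta g(x)+kg(y)\ge\eta P.\]
The errors allowed in the two cases add up to at most $\frac\eta3(2P+|\Delta|)<|\Delta|$. So Bob can tell the cases apart, contrary to Theorem~\ref{thm:cc}.
\end{proof}

\begin{theorem}\label{thm:lb1}
If $g\in\G$ is 1-pass tractable, then it is predictable. If it is also $\bbS$-normal, then it is slow-dropping.
\end{theorem}

\begin{proof}
Given $\gamma$ and $\epsilon$, apply Lemma~\ref{lem:index} with $\eta=\frac12\min\{\epsilon,1\}$ and $N=x$. If $y\le x$ and $|g(x+y)-g(x)|>\epsilon g(x)$, then $g(x)\le(C_1/\eta)g(y)\le x^\gamma g(y)$ for large $x$. So $g$ is predictable.

Given $\alpha>0$ and $h\in\bbS$, apply the lemma with $\eta=\frac14\min\{h,1\}$ and $N=y$. An $\alpha$-drop with $y$ large has $C_1g(y)\le\eta g(x)$, so $|g(x+y)-g(x)|\le2\eta g(x)$. In particular $g(x+y)\ge g(x)/2$, and therefore $2\eta g(x)\le h(y)\min\{g(x),g(x+y)\}$. This is condition (2) of Definition~\ref{def:np}, so if $g$ is $\bbS$-normal it is slow-dropping.
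\end{proof}

\subsection{Two Pass Lower Bounds}

In this section $p\ge1$ is any sub-polynomial number of passes. The case $p=1$ supplies the remaining condition of Theorem~\ref{thm:one}.

\begin{lemma}\label{lem:disj}
Let $g\in\G$ be $p$-pass tractable. There is a sub-polynomial $C_2=C_2(N)\ge1$ such that, for all large $N$, all $t\ge2$, and all positive integers with $x_1+\dots+x_t\le N$ and $x+y\le N$,
\begin{align}
g(x_1+\dots+x_t)&\le C_2\,t^2\max_jg(x_j),\label{eq:sum}\\
g(x)&\le4C_2\max\{g(y),g(x+y)\}.\label{eq:diff}
\end{align}
\end{lemma}

\begin{proof}
Take a $p$-pass algorithm for $n=N^3$ and $M=N$ with accuracy $1/3$ and sub-polynomial space $s\ge1$. Let $C_2=2\lceil2ps/c\rceil$ and $k=C_2t^2/2$. Since $t\le N$, we have $k\le n$ for large $N$. If $t$ players each hold a segment of the stream, they can run the algorithm and announce a decision with $pts<ck/t$ bits. Hence they cannot solve $\disj(k,t)$ in this way.

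For~\eqref{eq:sum}, player $j$ inserts $x_j$ copies of each element of her set. With disjoint sets all frequencies lie in $\{0,x_1,\dots,x_t\}$, whereas a common element has frequency $x_1+\dots+x_t$.

For~\eqref{eq:diff}, let $t=2$. The first player inserts $x$ copies of each element of her set, and the second inserts $y$ copies of each element of $[k]$ outside hers. With disjoint sets all frequencies lie in $\{0,y,x+y\}$, whereas a common element has frequency $x$.

In either construction, let $m$ be the maximum on the right side of the claimed inequality. With disjoint sets $G\le km$, and otherwise $G$ is at least the left side. If the left side exceeded $2km=C_2t^2m$, comparing the output with $\frac43km$ would solve $\disj(k,t)$.
\end{proof}

\begin{theorem}\label{thm:lb2}
Let $g\in\G$ be $p$-pass tractable. If $g$ is $\bbP$-normal, then it is slow-dropping. If $g$ is slow-dropping, then it is slow-jumping.
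\end{theorem}

\begin{proof}
Consider an $\alpha$-drop with $y$ large, and take $N=2y$. Then $4C_2g(y)<g(x)$, so~\eqref{eq:diff} gives $g(x)\le4C_2g(x+y)$ and~\eqref{eq:sum} gives $g(x+y)\le4C_2g(x)$. Hence
\[|g(x+y)-g(x)|\le4C_2(2y)\min\{g(x),g(x+y)\}.\]
Every $h\in\bbP$ eventually exceeds $4C_2(2y)$. So condition (2) of Definition~\ref{def:np} holds, which proves the first claim.

Now let $g$ be slow-dropping, let $\alpha>0$, and let $x<y$. Write $y$ as a sum of $t=\lceil y/x\rceil\le2y/x$ integers $x_j\in[1,x]$. All but finitely many pairs $x'\le x$ satisfy $g(x')\le x^\alpha g(x)$, so $g(x_j)\le y^\alpha g(x)$ once $y$ is large. By~\eqref{eq:sum} with $N=y$,
\[g(y)\le4C_2(y)\,y^\alpha(y/x)^2g(x)\le y^{2\alpha}(y/x)^2g(x)\]
for all large $y$.
\end{proof}

\subsection{Zero-One Law Proofs}\label{sec:final}

\begin{proof}[Proof of Theorems~\ref{thm:one} and~\ref{thm:two}]
(a)$\Rightarrow$(b). For two passes this is Theorem~\ref{thm:lb2}. For one pass, $g$ is predictable and slow-dropping by Theorem~\ref{thm:lb1}, and then slow-jumping by Theorem~\ref{thm:lb2}.

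(b)$\Rightarrow$(a). Since $g$ is slow-dropping, it is normal in both senses. Since it is also slow-jumping, $H$ is sub-polynomial. Let $\epsilon$ be a sub-polynomial accuracy. We may assume that $\epsilon\le1$ and that $\epsilon$ is non-increasing, so padding $n$ does no harm. Set $\eta(N)=\epsilon(N)/(36\log_2(2N))$, and output the average $\bar Z$ of Lemma~\ref{lem:path}, running all copies in parallel with $\phi=\phi_2$ for two passes and $\phi=\phi_1$ for one. By Lemmas~\ref{lem:path}, \ref{lem:two}, and~\ref{lem:one}, this solves $(g,\epsilon)$-SUM.

Each copy stores $O(L)$ bits for $\pi$ and $\sigma$ and evaluates $\phi$ on $2L+1$ sets. Each set needs $O(L)$ counters for $\phi_2$ and one counter for $\phi_1$. The counters are linear in $v$ and have $O(\log N)$ bits. With $\lceil K/\eta^2\rceil$ copies, the total number of bits is
\[O(H^3\epsilon^{-2}\log^6N)\ \text{ for two passes},\qquad O(C^2H^4\epsilon^{-2}\log^4N)\ \text{ for one pass}.\]
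The first bound is sub-polynomial. By Lemma~\ref{lem:C}, so is the second when $g$ is predictable.
\end{proof}

\section{Nearly Periodic Functions}\label{sec:np}

The proof is complete, but Lemma~\ref{lem:path} assumes nothing about the growth of $g$ and so applies more widely.

\begin{proposition}
If $g\in\G$ satisfies $g(x+y)\le g(x)+g(y)$ for all $x,y\in\Z$, and $0<\epsilon\le1$, then $(g,\epsilon)$-SUM can be solved in one pass with a sketch of $O(\epsilon^{-2}\log^4N)$ bits.
\end{proposition}

\begin{proof}
Since $g$ is even and subadditive, $|g(S(A))-\max_{i\in A}w_i|\le R(A)$. Hence $|\phi_1(A)-W(A)|\le2R(A)$, and $\phi_1$ is an $(\eta,4)$-guess for every $\eta\ge0$. Apply Lemma~\ref{lem:path} with $\eta=\epsilon/(36L)$.
\end{proof}

For example, let $g_{np}(x)$ be the reciprocal of the largest power of two dividing $x$, with $g_{np}(0)=0$. This is the nearly periodic function for which~\cite{BCWY} designs a separate algorithm, and for which Wang~\cite{Wang} gives a smaller sketch than ours in the random oracle model. It satisfies $g_{np}(x+y)\le\max\{g_{np}(x),g_{np}(y)\}$, so the estimator that proves Theorem~\ref{thm:one} handles it unchanged.

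\begin{thebibliography}{99}

\bibitem{AMS} N.~Alon, Y.~Matias, and M.~Szegedy. The space complexity of approximating the frequency moments. \emph{J. Comput. Syst. Sci.}, 58(1):137--147, 1999.

\bibitem{BG} J.~H. Blanchet and P.~W. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. In \emph{Winter Simulation Conference}, 2015.

\bibitem{BC} V.~Braverman and S.~R. Chestnut. Universal sketches for the frequency negative moments and other decreasing streaming sums. In \emph{APPROX/RANDOM}, 2015. arXiv:1408.5096.

\bibitem{BCWY} V.~Braverman, S.~R. Chestnut, D.~P. Woodruff, and L.~F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In \emph{PODS}, 2016. arXiv:1601.07473.

\bibitem{BO10} V.~Braverman and R.~Ostrovsky. Zero-one frequency laws. In \emph{STOC}, 2010.

\bibitem{BO13} V.~Braverman and R.~Ostrovsky. Generalizing the layering method of Indyk and Woodruff: Recursive sketches for frequency-based vectors on streams. In \emph{APPROX/RANDOM}, 2013. See also arXiv:1011.2571.

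\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. In \emph{ICALP}, 2002.

\bibitem{CM} G.~Cormode and S.~Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. \emph{ACM Trans. Database Syst.}, 30(1):249--278, 2005.

\bibitem{Giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3):607--617, 2008.

\bibitem{GLWYZ} E.~Gribelyuk, H.~Lin, D.~P. Woodruff, H.~Yu, and S.~Zhou. Adversarial robustness on insertion-deletion streams. arXiv:2602.20854, 2026.

\bibitem{Gro} A.~Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. In \emph{STACS}, 2009. arXiv:0902.1609.

\bibitem{IW} P.~Indyk and D.~P. Woodruff. Optimal approximations of the frequency moments of data streams. In \emph{STOC}, 2005.

\bibitem{Jay} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. In \emph{APPROX/RANDOM}, 2009.

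\bibitem{Knuth} D.~E. Knuth. Estimating the efficiency of backtrack programs. \emph{Math. Comp.}, 29:121--136, 1975.

\bibitem{KNR} I.~Kremer, N.~Nisan, and D.~Ron. On randomized one-round communication complexity. \emph{Computational Complexity}, 8(1):21--49, 1999.

\bibitem{PW} S.~Pettie and D.~Wang. A unified construction of streaming sketches via the L\'evy-Khintchine representation theorem. arXiv:2410.17426.

\bibitem{Wang} D.~Wang. Harmonic decomposition in data sketches. arXiv:2403.15366.

\bibitem{WXZ} D.~P. Woodruff, S.~Xie, and S.~Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.

\end{thebibliography}
\end{document}
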